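\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\pX}{p_t^{\cX}}
\newcommand{\pY}{p_t^{\cY}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Latent Process Generator Matching via a Hilbert-Space Adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model may be trained on a Markov process $Y_t$ while seeing only its image $\Phi(Y_t)$. Billera, Nordlinder and Murrell justify this by showing that the marginals of the image solve a Kolmogorov forward equation, whose generator is a conditional expectation of the generator $W_t$ of $Y_t$. We prove their theorem without the theory of conditioning. Composition with $\Phi$ is an isometry $U_t$ of $L^2$ spaces, the pushforward generator is $U_t^*W_tU_t$, and the forward equation follows from $U_t1=1$. One identity thus constructs the generator and proves the equation. It replaces the existence theorem for conditional expectations, the Doob--Dynkin lemma, and the tower property or disintegration. The integrability hypothesis of the original theorem turns out to be redundant.
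\end{abstract}

\section{Introduction}

Flow and diffusion models are often trained on a process that carries more information than the sampler will have, such as an alignment or a record of insertions. Let $Y_t$ be this process, with generator $W_t$ and marginals $\pY$, and let $X_t=\Phi(Y_t)$ be the visible state, with marginals $\pX$. The main theorem of \citet[Theorem~3.2]{bnm26} states that
\[
\partial_t\pair{\pX}{f}=\pair{\pX}{L_tf},
\qquad\text{where}\qquad
L_tf(x)=\E[W_t(f\circ\Phi)(Y_t)\mid X_t=x]
\]
and $\pair{\mu}{g}=\int g\,d\mu$. They give two proofs. One disintegrates $\pY$ along $\Phi$. The other, which is the simplest we know of, applies the tower property. Both first construct $L_tf$ as a random variable on the underlying probability space, and then turn it into a function on $\cX$ with the Doob--Dynkin lemma.

This detour can be avoided. The hypotheses already make $W_t(f\circ\Phi)$ bounded, so we may work in $L^2$. There the pullback $U_th=h\circ\Phi$ has an adjoint, which takes functions on $\cY$ directly to functions on $\cX$. One finds $L_t=U_t^*W_tU_t$, and then
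\[
\pair{\pX}{1\cdot U_t^*W_t(f\circ\Phi)}
=\pair{\pY}{U_t1\cdot W_t(f\circ\Phi)}
=\partial_t\pair{\pY}{f\circ\Phi}
=\partial_t\pair{\pX}{f}.
\]

The saving is in the results on which the proof rests. The tower-property calculation is itself only three lines long, and for a reader who takes the theory of conditional expectation for granted, the display above is an equivalent calculation. What becomes shorter and more elementary is the whole argument, from the hypotheses through the construction of $L_t$ to the forward equation. We compare the ingredients in \S\ref{sec:discussion}.

\section{Earlier Work}

\subsection{Generator Matching and Latent Processes}
\citet[Propositions~1 and~2]{gm} obtain the marginal generator and its training loss for a static latent variable. Discrete latent processes are treated in Edit Flows \citep{editflows} and Branching Flows \citep{branching}. The theorem for a general map $\Phi$ is due to \citet{bnm26}, whose two proofs are in their Appendices~A.11 and~A.11.1. \citet{rojas} give a version for product spaces.

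\subsection{Markovian Projection}
Matching one-time marginals by conditioning the coefficients on the present state goes back to Krylov and \citet{gyongy}; see also \citet{bentata} and \citet{brunick}. These works also construct a process with the projected coefficients. That is a harder problem, and it is not part of the theorem considered here.

\subsection{Coarse-Graining}
The identification of conditional expectation with the adjoint of a pullback is classical \citep[Chapter~13]{efhn}. Its application to generators is familiar in model reduction, where a generator is compressed onto the functions of a reaction coordinate in $L^2$ of an invariant measure \citep{zhs,nuske}. \citet{stephan} gives a matrix version. Our proof borrows this idea, with the current marginal $\pY$ in place of the invariant measure.

\subsection{Bregman Divergences}
The decomposition of an expected Bregman divergence about a conditional mean is due to \citet{banerjee}. \citet{bnm25} apply it to time- and state-dependent Generator Matching losses. We use their decomposition in Theorem~\ref{thm:loss}, which is included to show that the training objective does not bring conditional laws back in.

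\section{Pushforward Generator Matching}

\subsection{Generator Matching}
Let $(Y_t)_{0\le t\le1}$ be a time-inhomogeneous Feller process on a Polish space $\cY$, and let $\Phi$ be a measurable map from $\cY$ to a measurable space $\cX$ with test functions $\cT(\cX)$. Put $X_t=\Phi(Y_t)$ and $\pX=\Phi_\#\pY$. The standing hypotheses are those of \citet{bnm26} and are listed in Appendix~\ref{app:hyp}. Like both earlier proofs, we start from the Kolmogorov forward equation (KFE) of $Y_t$ itself:
\begin{equation}\label{eq:up}
\partial_t\pair{\pY}{f\circ\Phi}=\pair{\pY}{W_t(f\circ\Phi)},
\qquad f\in\cT(\cX),\quad t\in[0,1).
\end{equation}
Derivatives at $t=0$ are one-sided. The standard derivation of \eqref{eq:up} is recalled in Appendix~\ref{app:inputs}.

\subsection{Marginal Generators}

\begin{definition}[Conditioning on a value]\label{def:cond}
Let $w\in L^1(\pY)$. The notation $\E[w(Y_t)\mid X_t=x]$ stands for any function $\ell\in L^1(\pX)$ such that
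\begin{equation}\label{eq:def}
\int_A\ell\,d\pX=\int_{\Phi^{-1}(A)}w\,d\pY
\qquad\text{for every measurable }A\subset\cX.
\end{equation}
\end{definition}

This is the definition of \citet{kolmogorov}. It is the same as that of \citet{bnm26}, because the events in $\sigma(X_t)$ are exactly the sets $\{X_t\in A\}$. Two solutions $\ell,\ell'$ agree almost everywhere, as one sees from $A=\{\ell>\ell'\}$ and $A=\{\ell<\ell'\}$. We do not assume that a solution exists.

\begin{theorem}[Pushforward Kolmogorov Forward Equation]\label{thm:main}
Suppose that Assumptions~\ref{ass:Y} and~\ref{ass:Phi} hold. Define $U_t\colon L^2(\pX)\to L^2(\pY)$ by $U_th=h\circ\Phi$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $f\in\cT(\cX)$ and $t\in[0,1)$, the function $W_t(f\circ\Phi)$ is bounded, and
\[
L_tf(x):=\E[W_t(f\circ\Phi)(Y_t)\mid X_t=x]
\]
exists and equals $U_t^*W_t(f\circ\Phi)$, $\pX$-almost everywhere.
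\item For all such $f$ and $t$, we have $\partial_t\pair{\pX}{f}=\pair{\pX}{L_tf}$.
\item Suppose that Assumption~\ref{ass:unique} also holds. Then any process on $\cX$ that starts from $p_0^{\cX}$, and whose marginals solve the KFE for $L_t$, has law $\pX$ at every $t\in[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}
This contains Theorem~3.2 of \citet{bnm26}. Their additional hypothesis $\E|W_t(f\circ\Phi)(Y_t)|<\infty$ follows from~(i). Part~(iii) spells out their closing assertion that $L_t$ can be used for Generator Matching: a sampler governed by $L_t$ ends with the law of $\Phi(Y_1)$.
\end{remark}

\subsection{Conditional Generator Matching Loss}

\begin{definition}[Targets and losses]\label{def:loss}
For each $(t,x)$, let $V_{t,x}$ be a space with inner product $(\cdot,\cdot)$, let $\mathcal K_{t,x}\colon\cT(\cX)\to V_{t,x}$ be linear, and let $\Omega_{t,x}\subset V_{t,x}$ be closed and convex. Suppose that
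\[
W_t(f\circ\Phi)(y)=\bigl(\mathcal K_{t,\Phi(y)}f,\,G_t(y)\bigr)
\]
for conditional targets $G_t(y)\in\Omega_{t,\Phi(y)}$ with $\E\|G_t(Y_t)\|<\infty$. The marginal target $F_t(x)\in\Omega_{t,x}$ is the conditional mean of $G_t(Y_t)$ given $X_t=x$, in the sense that
\begin{equation}\label{eq:mean}
\E\bigl[\bigl(v(X_t),\,G_t(Y_t)-F_t(X_t)\bigr)\bigr]=0
\end{equation}
for every bounded measurable field $v(x)\in V_{t,x}$. As in \citet{bnm26}, these objects are the data of a linear parametrisation, and the scalar quantities formed from them are understood to be jointly measurable.

For convex differentiable functions $\phi_{t,x}$ on $\Omega_{t,x}$, put
$D_{t,x}(a,b)=\phi_{t,x}(a)-\phi_{t,x}(b)-(a-b,\nabla\phi_{t,x}(b))\ge0$.
The losses of a network $F_t^\theta(x)\in\Omega_{t,x}$ are
\begin{align*}
L_{\mathrm{cgm}}(\theta)&=\int_0^1\E\bigl[D_{t,X_t}(G_t(Y_t),F_t^\theta(X_t))\bigr]\,dt,\\
L_{\mathrm{gm}}(\theta)&=\int_0^1\E\bigl[D_{t,X_t}(F_t(X_t),F_t^\theta(X_t))\bigr]\,dt.
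\end{align*}
\end{definition}

\begin{theorem}[Gradient equality]\label{thm:loss}
In this setting, $L_tf(x)=(\mathcal K_{t,x}f,F_t(x))$ for $\pX$-almost every $x$, and
\[
L_{\mathrm{cgm}}(\theta)=L_{\mathrm{gm}}(\theta)+C
\]
with $C\in[0,\infty]$ independent of $\theta$. If $L_{\mathrm{cgm}}$ is finite for some $\theta$, then $\nabla_\theta L_{\mathrm{cgm}}=\nabla_\theta L_{\mathrm{gm}}$ wherever either side exists. The same statements hold for the two integrands at each fixed $t\in[0,1)$.
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:loss}.
\end{proof}

This recovers Theorem~3.12 of \citet{bnm26}.

\subsection{A Finite Example}
Let $\cX$ and $\cY$ be finite, and suppose for simplicity that $\pX$ is everywhere positive. The pullback is the matrix $U$ with entries $U(y,x)=\mathbf 1\{\Phi(y)=x\}$. Its adjoint is the weighted transpose
\[
U_t^*=\operatorname{diag}(\pX)^{-1}\,U^{\top}\operatorname{diag}(\pY),
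\]
which is Bayes' rule in matrix form. Multiplying out $U_t^*W_tU$ gives
\[
L_t(x,x')=\sum_{\Phi(y)=x}\ \sum_{\Phi(y')=x'}\frac{\pY(y)}{\pX(x)}\,W_t(y,y').
\]
When $\Phi$ is a coordinate projection, these are the rates of \citet[Theorem~3.1]{editflows}. Theorem~\ref{thm:main} carries out the same matrix product on general spaces.

\section{Discussion}\label{sec:discussion}

All three proofs use the KFE on $\cY$ and change of variables. The table lists what else each one invokes to construct $L_t$ and prove its forward equation.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Disintegration & Tower & Adjoint\\
\midrule
Existence of $\E[\,\cdot\mid\sigma(X_t)]$ on $L^1$ & $\bullet$ & $\bullet$ & \\
Doob--Dynkin lemma & $\bullet$ & $\bullet$ & \\
Tower property & & $\bullet$ & \\
Regular conditional distributions & $\bullet$ & & \\
Fubini's theorem for kernels & $\bullet$ & & \\
Kernel formula for conditional expectation & $\bullet$ & & \\
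Existence of Hilbert-space adjoints & & & $\bullet$\\
\bottomrule
\end{tabular}
\end{center}

The last row does not depend on any of the others. In the case we need, it is the existence of a least-squares fit, which Appendix~\ref{app:inputs} proves from the completeness of $L^2$. This also gives the theorem a statistical reading. The function $L_tf$ is the least-squares regression of $W_t(f\circ\Phi)(Y_t)$ on $X_t$, and the forward equation holds because a regression with an intercept has residuals of mean zero.

\appendix

\section{Proof of the Pushforward Kolmogorov Forward Equation}

\subsection{Hypotheses}\label{app:hyp}
We record the parts of the hypotheses of \citet[Appendix~A.10]{bnm26} that we use. The conventions for Feller processes are those of \citet{gm}.

\begin{assumption}[Latent process]\label{ass:Y}
The process $Y_t$ is Feller. In particular, its transition operators $P_{s,t}$ preserve the space $C_0(\cY)$ of continuous functions vanishing at infinity, are strongly continuous there, and satisfy $\pair{\pY}{g}=\pair{p_s^{\cY}}{P_{s,t}g}$ for $s\le t$. For $g$ in its domain $\cD(W_t)\subset C_0(\cY)$, the generator is the uniform limit
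\begin{equation}\label{eq:gen}
W_tg=\lim_{\varepsilon\downarrow0}\frac{P_{t,t+\varepsilon}g-g}{\varepsilon}.
\end{equation}
\end{assumption}

\begin{assumption}[Observation map]\label{ass:Phi}
The map $\Phi$ is measurable, and $\cT(\cX)$ is a linear space of bounded measurable functions. For each $f\in\cT(\cX)$, the lift $f\circ\Phi$ lies in $\cD(W_t)$ for all $t\in[0,1)$, and $t\mapsto W_t(f\circ\Phi)$ is continuous on $[0,1)$ in the supremum norm.
\end{assumption}

\begin{assumption}[Uniqueness]\label{ass:unique}
For the chosen versions of $L_tf$, no probability path $(q_t)_{0\le t\le1}$ other than $(\pX)_{0\le t\le1}$ satisfies both $q_0=p_0^{\cX}$ and $\partial_t\pair{q_t}{f}=\pair{q_t}{L_tf}$ for all $f\in\cT(\cX)$ and $t\in[0,1)$.
\end{assumption}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\begin{proof}
Fix $t$ and $f$, and put $w=W_t(f\circ\Phi)$. By \eqref{eq:gen}, $w$ is a uniform limit of bounded continuous functions, so it is bounded and lies in $L^2(\pY)$. By change of variables, $U_t$ is a linear isometry, so it has an adjoint. The function $\ell=U_t^*w\in L^2(\pX)$ satisfies
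\begin{equation}\label{eq:adj}
\pair{\pX}{h\,\ell}=\pair{\pY}{(h\circ\Phi)\,w}
\qquad\text{for all }h\in L^2(\pX).
\end{equation}
Taking $h=\mathbf 1_A$ gives \eqref{eq:def}, which proves~(i). Taking $h=1$ and using \eqref{eq:up} gives
\[
\pair{\pX}{L_tf}=\pair{\pY}{w}=\partial_t\pair{\pY}{f\circ\Phi}=\partial_t\pair{\pX}{f},
\]
which proves~(ii). For~(iii), apply Assumption~\ref{ass:unique} to the marginals of the given process.
\end{proof}

\begin{remark}[Weaker notions of generator]
If the limit in \eqref{eq:gen} is not required to be uniform, $w$ may be merely integrable. The conclusion survives. Put $w_k=w\,\mathbf 1\{k\le|w|<k+1\}$ and $\ell_k=U_t^*w_k$ for $k\ge0$. Taking $h=\operatorname{sgn}\ell_k$ in \eqref{eq:adj} for the pair $(\ell_k,w_k)$ gives $\|\ell_k\|_1\le\|w_k\|_1$. Since $\sum_k\|w_k\|_1=\|w\|_1$, the series $\ell=\sum_k\ell_k$ converges in $L^1(\pX)$. Its sum satisfies \eqref{eq:adj} for bounded $h$, and the proof uses no other $h$. Hence the existence of $L_tf$ and part~(ii) hold on arbitrary measurable spaces, given only \eqref{eq:up} and the integrability of $w$.
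\end{remark}

\subsection{The standard inputs}\label{app:inputs}
The proof uses three textbook facts. We verify them here so that the reader can see that none relies on conditioning on $X_t$.

\paragraph{Change of variables.}
The identity $\pair{\pX}{h}=\pair{\pY}{h\circ\Phi}$ is the definition of $\pX$ when $h$ is an indicator. Linearity and monotone convergence extend it to nonnegative and to integrable $h$.

\paragraph{The adjoint.}
Put $J(a)=\|w-U_ta\|_2^2$ for $a\in L^2(\pX)$. Since $U_t$ is an isometry, the parallelogram law gives
\[
\|a-b\|_2^2=2J(a)+2J(b)-4J\bigl(\tfrac{a+b}{2}\bigr)\le2J(a)+2J(b)-4\inf J.
\]
A minimising sequence is therefore Cauchy. As $L^2(\pX)$ is complete, it converges to a minimiser $\ell$. The derivative of $s\mapsto J(\ell+sh)$ vanishes at $s=0$, and this is \eqref{eq:adj}.

\paragraph{The KFE on $\cY$.}
Put $g=f\circ\Phi$, $m(t)=\pair{\pY}{g}$ and $r(t)=\pair{\pY}{W_tg}$. Integrating the uniform limit \eqref{eq:gen} against $\pY$ shows that $r$ is the right derivative of $m$. For $u\in C_0(\cY)$, the map $s\mapsto\pair{p_s^{\cY}}{u}=\pair{p_0^{\cY}}{P_{0,s}u}$ is continuous. Both $g$ and $W_tg$ lie in $C_0(\cY)$, so $m$ is continuous and
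\[
|r(s)-r(t)|\le\|W_sg-W_tg\|_\infty+|\pair{p_s^{\cY}-\pY}{W_tg}|\longrightarrow0
\qquad\text{as }s\to t.
\]
Thus $m(t)-\int_0^tr(s)\,ds$ is continuous on $[0,1)$ with zero right derivative, and is therefore constant. Differentiating gives \eqref{eq:up}.

\section{Proof of the Gradient Equality}\label{app:loss}
\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Fix $t\in[0,1)$. Let $A$ be a measurable subset of $\{x:\|\mathcal K_{t,x}f\|\le n\}$. Apply \eqref{eq:mean} with $v(x)=\mathbf 1_A(x)\,\mathcal K_{t,x}f$, and then \eqref{eq:def}, to obtain
\[
\int_A(\mathcal K_{t,x}f,F_t(x))\,\pX(dx)=\int_{\Phi^{-1}(A)}W_t(f\circ\Phi)\,d\pY=\int_AL_tf\,d\pX.
\]
Since $A$ and $n$ are arbitrary, the first claim follows.

Now fix $\theta$, and write $G=G_t(Y_t)$, $F=F_t(X_t)$, $F^\theta=F_t^\theta(X_t)$ and $D=D_{t,X_t}$. Put
\[
v(x)=\nabla\phi_{t,x}(F_t(x))-\nabla\phi_{t,x}(F_t^\theta(x)).
\]
Expanding the three divergences gives
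\[
D(G,F^\theta)=D(F,F^\theta)+D(G,F)+(v(X_t),G-F).
\]
Multiply by $\mathbf 1\{\|v(X_t)\|\le n\}$ and take expectations. The last term has mean zero by \eqref{eq:mean}. The other terms are nonnegative, so monotone convergence as $n\to\infty$ gives
\[
\E[D(G,F^\theta)]=\E[D(F,F^\theta)]+\E[D(G,F)]\qquad\text{in }[0,\infty].
\]
The final term does not involve $\theta$. This is the identity at time $t$, and integrating over $t$ gives the identity for the losses. In either case, if the conditional loss is finite at some $\theta$, then the constant is finite. The two losses then have the same points of differentiability and the same gradients.
\end{proof}

\end{document}
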